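# Swap Regret and Calibration with Continuous Switching Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

If the total $\ell_2$-movement of an online learner is limited to $S$, its minimax regret against the best fixed action is $\Theta(T/S+\sqrt T)$ in every dimension $d\ge2$. Correlated equilibrium and calibration require more, namely small *swap* regret. We determine how much movement this takes against an adaptive adversary. For every convex body in dimension $d\ge 2$ and every $S\le T^{(d+1)/(d+2)}$, the minimax swap regret is
$$\Theta\big(\min\{T,\ \sqrt T\,(T/S)^{d/2}\}\big).$$
Sublinear swap regret is therefore possible exactly when $S=\omega(T^{1-1/d})$. Against Lipschitz deviations, the minimax regret of deterministic players is of order $T/S^{1/\max\{2,d-1\}}+T^{1-1/d}$, up to logarithmic factors when $d\le3$. The same rates govern calibration and smooth calibration. The lower bounds hide the zero of a vector field at the end of a thin random tube. The upper bounds follow from a general tracking lemma: fixed points of a changing map can be followed online, with total movement proportional to the sum of the diameters of the regions where the map changes.

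## 1 Introduction

In online convex optimization (OCO), a player picks actions $w_1,\dots,w_T$ from a convex set $\mathcal D\subset\mathbb R^d$. After choosing $w_t$, she learns a convex loss $f_t$ and pays $f_t(w_t)$. To model systems in which large changes cost more than small ones, Wang, Wan, Yang and Zhang (2021) introduced the *continuous switching constraint*
$$\sum_{t=2}^T\|w_t-w_{t-1}\|\le S. \tag{1}$$
They proved that the minimax regret is $\Theta(T/S+\sqrt T)$ for $1\le S\le T$, and that online gradient descent (OGD) attains it. In particular, any budget that tends to infinity allows sublinear regret.

That result compares the player with a fixed action. When she faces other strategic agents, or publishes forecasts on which others act, the standard criterion is stronger:
$$R_\Phi=\sup_{\phi\in\Phi}\sum_{t=1}^T\big(f_t(w_t)-f_t(\phi(w_t))\big), \tag{2}$$
where $\Phi$ is a class of maps $\mathcal D\to\mathcal D$. Taking all maps gives the swap regret $R_{\rm all}$. Taking the $2$-Lipschitz maps gives $R_{\rm Lip}$. Algorithms for (2) play fixed points of maps that they learn along the way. A small change in a map can move its fixed point across the whole domain, so it is unclear whether such guarantees are compatible with (1).

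The question is specific to the continuous constraint. Suppose that $\mathcal D$ contains the unit ball and that we limit the *number* of switches to $K$. Put $u(x)=-x/\|x\|$ and $u(0)=e_1$. The losses $f_t(w)=-\langle u(w_{t-1}),w\rangle$ and the deviation $x\mapsto x+u(x)$ give $R_{\rm all}\ge T-2(K+1)$. A successful player must therefore keep moving. Under (1), she can try to do so in very small steps.

We determine how small the steps can be. The minimax values for fixed $d\ge2$ and $1\le S\le T$ are as follows.

| Benchmark | Order of the minimax value | Range |
|---|---|---|
| Fixed action (Wang et al., 2021) | $T/S+\sqrt T$ | all $S$ |
| Lipschitz deviations, deterministic player | $T/S^{1/\max\{2,d-1\}}+T^{1-1/d}$ | all $S$; up to logarithms if $d\le 3$ |
| All deviations | $\min\{T,\sqrt T(T/S)^{d/2}\}$ | $S\le T^{\frac{d+1}{d+2}}$; all $S$ for linear losses on a cube |

A new phase transition occurs at $S=T^{1-1/d}$. Swap regret is linear below this budget and decreases polynomially above it. For $d\geq 3$, the Lipschitz regret of deterministic players decreases up to this budget and then stops improving. We also transfer both results to calibrated forecasting with three or more outcomes.

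## 2 Related Work

### 2.1 OCO with Limited Switching

Altschuler and Talwar (2018) and Chen et al. (2020) limit the number of switches, and Wang et al. (2021) limit the total distance. All three compete with a fixed action. We keep the protocol of Wang et al., including an adversary who reacts to the player's movement, and strengthen the benchmark.

### 2.2 Swap Regret

Our algorithms follow the fixed-point template of Blum and Mansour (2007) and Gordon, Greenwald and Marks (2008). Stoltz and Lugosi (2007) relate continuous deviations to correlated equilibria on convex sets. Hazan and Kale (2007) show that finding approximate fixed points is computationally unavoidable.

The closest work on rates is by Fishelson et al. (2025), who place one OCO learner at each point of a net. They obtain swap regret $\tilde O(T^{(d+1)/(d+2)})$ for Lipschitz losses and $\tilde O(T^{(d+1)/(d+3)})$ for linear losses. Hu, Schneider and Wu (2026) give near-optimal bounds for convex losses on an interval. These results place no bound on the movement of the realized actions.

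### 2.3 Calibration

Calibrated forecasting requires randomization, and randomization suffices (Foster and Vohra, 1998). Kakade and Foster (2008) and Foster and Hart (2021) use fixed points to construct deterministic forecasters that pass continuous tests. They also construct calibrated forecasters that randomize only inside a small ball, although the ball may jump between rounds. Recent work on unconstrained rates includes Dagan et al. (2025) and Ji and Gu (2026) for binary outcomes, and Fishelson and Mohri (2026) in high dimension. We know of no earlier minimax rate for swap regret or calibration under (1).

### 2.4 Origins of the Techniques

Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis (1989), and Chen and Teng (2007) use random paths. Those works bound the number of queries needed to find a fixed point. We also need to charge a player who always knows roughly where the fixed point is.

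The exchange step in our tracking lemma resembles the quasiconvexity argument of Koutsoupias and Papadimitriou (1995). Our deterministic algorithm uses online chaining, as in Gaillard and Gerchinovitz (2015), and the gradient correction for constraints of Cutkosky (2020).

## 3 Main Results

We work under two standard assumptions.

**Assumption 1.** The set $\mathcal D\subset\mathbb R^d$, $d\ge2$, is compact and convex, has diameter $D$, and contains the unit ball centered at the origin.

**Assumption 2.** Each $f_t$ is convex and has a subgradient $\nabla f_t(w)$ of norm at most $1$ at every $w\in\mathcal D$.

Every convex body satisfies Assumption 1 after translation and scaling. The player may randomize, and she observes the whole function $f_t$. The adversary knows her algorithm and sees $w_1,\dots,w_{t-1}$ before choosing $f_t$.

The letters $c,C$ denote positive constants that depend only on $d$ and $D$. We assume throughout that $T$ exceeds such a constant and that $1\le S\le T$. We write $\Pi$ for the Euclidean projection onto $\mathcal D$, and set
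$$S_*=T^{1-1/d},\qquad \alpha=1/\max\{2,d-1\}.$$

### 3.1 Lower Bounds

The adversary keeps an estimate $\tilde w_t$ of the player's next action. Against a deterministic player it uses $\tilde w_t=w_t$. Otherwise it uses $\tilde w_1=0$ and $\tilde w_t=w_{t-1}$. Let
$$\Delta=\mathbb E\sum_t\|w_t-\tilde w_t\|.$$
Then $\Delta=0$ in the first case and $\Delta\le S+D$ in the second.

Fix finitely supported distributions $P_x$ on $\mathcal D$, one for each $x\in\mathcal D$, with two properties:

- $P_x$ has mean $x$;
- if $\|x\|\le1/2$, the first coordinate has variance at least $1/(2D)$ under $P_x$.

For example, use the two points $x\pm e_1/2$ when $\|x\|\le1/2$, and a point mass otherwise.

In round $t$ the adversary picks a mean $\mu_t\in\mathcal D$, draws $o_t\sim P_{\mu_t}$, and plays
$$f_t(w)=-\langle o_t-\tilde w_t,w\rangle/D. \tag{3}$$
For a vector field $u$, define
$$\Gamma(u)=\sum_{t=1}^T\langle o_t-\tilde w_t,u(w_t)\rangle .$$
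If $\phi=\mathrm{id}+\lambda u$ maps $\mathcal D$ into itself, the regret against $\phi$ equals $\lambda\Gamma(u)/D$.

The adversary would like to push along a continuous field that points inward at the boundary and never vanishes. Brouwer's theorem forbids this. The next lemma gives a substitute: a random field whose zeros, as it is gradually revealed, are confined to one small cube at a time.

**Lemma 1.** *Let $m\ge1$ be an integer, $N=m^d$ and $h=1/(12\sqrt d\,m)$. There are distinct closed cubes $Q_1,\dots,Q_N$ of a grid of side $h$, whose $h$-neighborhoods lie in $\{\|x\|\le1/4\}$, and a field $v:\mathbb R^d\to\mathbb R^d$ determined by independent random variables $\sigma_1,\dots,\sigma_N$, such that:*

1. *$\|v\|\le1$, $v$ is $Cm$-Lipschitz, and $v(x)=-x/\|x\|$ for $\|x\|\ge1/4$;*
2. *the field $\bar v_k(x)=\mathbb E[v(x)\mid\sigma_1,\dots,\sigma_{k-1}]$ has norm at least $3/4$ at every $x\notin Q_k$.*

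> **Algorithm 1: Adversary's Policy** (parameters $m$ with $m^d\le T$, and $\epsilon\in(0,1/4]$)
>
> 1. Draw $\sigma_1,\dots,\sigma_N$.
> 2. Split the rounds into $N$ consecutive epochs of length at most $n=\lceil T/N\rceil$.
> 3. In round $t$ of epoch $k$, set $\mu_t=\tilde w_t+\epsilon\,\bar v_k(\tilde w_t)$ and play (3).

Property 1 ensures that $\mu_t\in\mathcal D$. Let $A$ be the expected number of rounds in which $\tilde w_t$ lies in the cube of the current epoch. Outside that cube, the drift produces regret. Inside it, the sampling noise produces regret, and it does so in a new cube in each epoch.

**Lemma 2.** *There are constants $C_1\ge1$ and $\kappa\in(0,1/4]$ with the following property. For any player facing Algorithm 1, there is a random $C_1m$-Lipschitz field $u$, with $\|u\|\le5/4$ and $u(x)=-x/\|x\|$ for $\|x\|\ge1/4$, such that*
$$\mathbb E\,\Gamma(u)\ \ge\ \epsilon\Big(\frac T4-A-C_1m\Delta\Big)+\frac{\kappa}{\sqrt n}\,(A-C_1m\Delta)_+ .$$

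The choice $\epsilon=\kappa/\sqrt n$ eliminates $A$. Together with a separate construction for the plane, this leads to the following bounds.

**Theorem 1.** *Suppose that a player's expected switching cost is at most $S$ against every adversary.*

*(a) Some adversary with linear losses forces*
$$\mathbb E R_{\rm all}\ge c\min\{T,\ \sqrt T\,(T/S)^{d/2}\}.$$

*(b) If the player is deterministic, or if $S\le S_*$, some adversary with linear losses forces*
$$\mathbb E R_{\rm Lip}\ge c\,(T/S^{\alpha}+S_*).$$

**Remark.** For deterministic players, the proof of the term $S_*$ does not use the budget. That term is therefore a lower bound for unconstrained deterministic learning as well.

### 3.2 Upper Bounds

Both of our algorithms use the following lemma.

**Lemma 3 (fixed-point tracking).** *Let $L,\tau>0$ be given. Suppose that $L$-Lipschitz maps $H_0,H_1,\ldots:\mathbb R^d\to\mathcal D$ are revealed one at a time, and that $H_s=H_{s-1}$ outside a set $U_s$. A deterministic online rule chooses points $z_s\in\mathcal D$ with $\|H_s(z_s)-z_s\|\le\tau$ such that, for every $K$,*
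$$\sum_{s=1}^K\|z_s-z_{s-1}\|\le2\sum_{s=1}^K(\operatorname{diam}U_s+\tau).$$

A single step may cross the whole domain, but the total is controlled. The bound does not depend on $L$, on $d$, or on how much the map changes inside $U_s$. It therefore suffices to learn the deviation by local updates.

For $r\le1$ and a node $x\in r\mathbb Z^d$, define the hat function
$$\pi_{r,x}(z)=\prod_{i=1}^d\big(1-|z^{(i)}-x^{(i)}|/r\big)_+ .$$
Its support has diameter $2\sqrt d\,r$. Let $X_r$ be the set of nodes whose hat is not identically zero on $\mathcal D$. Then $|X_r|\le Cr^{-d}$, and for $z\in\mathcal D$,
$$\sum_{x\in X_r}\pi_{r,x}(z)=1,\qquad\sum_{x\in X_r}\pi_{r,x}(z)\,x=z.$$

Each node runs its own copy of OGD. On a convex set of diameter $D'$, with gradients of norm at most $G'$, OGD with step size $D'/(G'\sqrt k)$ in step $k$ has regret at most $\frac32D'G'\sqrt K$ after any number $K$ of steps (Zinkevich, 2003; Hazan, 2016).

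> **Algorithm 2: Player for All Deviations**
>
> Set $r=1/\lceil8\sqrt d\,T/S\rceil$ and $\tau=\min\{r,1/T\}$. Each $x\in X_r$ holds an OGD iterate $\theta_x\in\mathcal D$. In round $t$:
>
> 1. Let $F_t=\sum_x\theta_x\pi_{r,x}$, and let $z_t$ be the point that Lemma 3 selects for $\Pi\circ F_t$.
> 2. Draw $x_t=x$ with probability $\pi_{r,x}(z_t)$, and play $w_t=\Pi x_t$.
> 3. Update only $\theta_{x_t}$, using the gradient $g_t=\nabla f_t(z_t)$.

For Lipschitz deviations we use grids at several scales and update each node in batches.

> **Algorithm 3: Player for Lipschitz Deviations**
>
> If $d\ge3$, first replace $S$ by $\min\{S,S_*\}$. Set $J=\lfloor\alpha\log_2S\rfloor$, $r_j=2^{-j}$, $\tau=\min\{r_J,1/T\}$, and
> $$\Lambda=\sum_{j=0}^J2^{j(d/3-1)},\qquad B_j=\max\{1,\ 6\sqrt d\,\Lambda\,2^{-jd/3}\,T/S\}.$$
> For $0\le j\le J$ and $x\in X_{r_j}$, node $(j,x)$ holds an OGD iterate $\theta_{j,x}$ in the centered ball of radius $(D+4\sqrt d)r_j$. In round $t$:
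>
> 1. Let $F_t=\sum_{j,x}\theta_{j,x}\pi_{r_j,x}$. Play the point $w_t$ that Lemma 3 selects for $\Pi\circ F_t$.
> 2. Let $g_t=\nabla f_t(w_t)$ and $\nu_t=F_t(w_t)-\Pi F_t(w_t)$. If $\langle g_t,\nu_t\rangle<0$, let $\tilde g_t$ be the component of $g_t$ orthogonal to $\nu_t$. Otherwise let $\tilde g_t=g_t$.
> 3. Each node adds the weight $\pi_{r_j,x}(w_t)$ and the vector $\pi_{r_j,x}(w_t)\tilde g_t$ to its buffer.
> 4. Each node whose buffered weight has reached $B_j$ takes one OGD step with its buffered vector and empties the buffer. These updates are passed to Lemma 3 one at a time.

**Theorem 2.** *Algorithms 2 and 3 satisfy (1) on every run.*

*(a) Algorithm 2 guarantees*
$$\mathbb ER_{\rm all}\le C\big(\sqrt T\,(T/S)^{d/2}+S\big).$$
*For linear losses on $\mathcal D=[-1,1]^d$, the term $S$ can be omitted.*

*(b) Algorithm 3 is deterministic and guarantees*
$$R_{\rm Lip}\le C\cdot\begin{cases}T/\sqrt S+\sqrt T\log T,&d=2,\\ (T/\sqrt S+T^{2/3})\log^{3/2}(2S),&d=3,\\ T/S^{1/(d-1)}+T^{1-1/d},&d\ge4.\end{cases}$$

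**Remark.** Since $R_{\rm all}\le DT$ always holds, Theorems 1 and 2 prove the rates in the table. As the player need not spend her whole budget, sublinear swap regret is possible if and only if $S/S_*\to\infty$.

The theorems also settle the version in which movement is priced. Swap regret is nonnegative, so applying part (a) of both theorems at $S=T^{(d+1)/(d+2)}$ shows that the minimax value of swap regret plus switching cost is $\Theta(T^{(d+1)/(d+2)})$.

### 3.3 Calibrated Forecasting

Now let $w_t\in\mathcal D$ be a forecast of an outcome $o_t\in\mathcal D$. The calibration error is
$$\mathrm{Cal}=\sum_{w}\Big\|\sum_{t:\,w_t=w}(o_t-w)\Big\|=\sup_{\|u\|\le1}\sum_t\langle o_t-w_t,u(w_t)\rangle .$$
The smooth calibration error $\mathrm{Cal}_{\rm Lip}$ restricts the supremum to fields that are also $1$-Lipschitz.

**Theorem 3.** *There is $c_1>0$ such that, under (1) with $S\le c_1T^{(d+1)/(d+2)}$, the minimax expected calibration error is*
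$$\Theta\big(\min\{T,\ \sqrt T\,(T/S)^{d/2}\}\big).$$
*For all $1\le S\le T$, the bounds of Theorems 1(b) and 2(b) also hold for $\mathrm{Cal}_{\rm Lip}$. If $\mathcal D$ is a simplex, the lower bounds remain valid when every outcome is a vertex.*

**Remark.** For probability forecasts over $d+1\ge3$ outcomes, calibration thus requires total revision $\omega(T^{1-1/d})$, and any such amount is enough.

## 4 Theoretical Analysis

We prove the lower bounds first, then the upper bounds, and finally the transfer to calibration.

### 4.1 Proof of Lemma 1

We work with unit cubes and rescale at the end. Split $\mathcal Q=[-\frac12,m-\frac12]^{d-1}\times[1,m+1]$ into unit cubes $Q_1,\dots,Q_N$. Order them in the usual snake order, so that consecutive cubes share a facet and $Q_1=[-\frac12,\frac12]^{d-1}\times[1,2]$. Put $Q_0=[-\frac12,\frac12]^{d-1}\times[-1,1]$ and $a=-e_d$.

**The background field.** Let $\chi(x)=(1-\operatorname{dist}(x,\mathcal Q))_+$. Outside the interior of $Q_0$, let $b(x)$ be the unit vector in the direction of
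$$\chi(x)\,a-(1-\chi(x))\,x/\|x\|.$$
Wherever $\chi>0$ we have $x^{(d)}>0$, so $a$ and $-x/\|x\|$ form an acute angle. The displayed vector therefore has norm at least $1/\sqrt2$, and $b$ is Lipschitz with an absolute constant. It equals $a$ on $\mathcal Q$ and $-x/\|x\|$ wherever $\chi=0$.

The restriction of $b$ to $\partial Q_0$ does not depend on $m$. Scaling $\chi$ down to zero gives a homotopy to $-x/\|x\|$, so this restriction has degree $\omega=(-1)^d$.

**The random tube.** Let $G_k=Q_k\cap Q_{k+1}$ for $0\le k<N$, and let $G_N\neq G_{N-1}$ be another facet of $Q_N$. Mark eight distinct points in the relative interior of each facet, using translated patterns on parallel facets. This is where $d\ge2$ is needed.

Put $\sigma_0=1$, and let $\sigma_1,\dots,\sigma_N$ be independent and uniform on $\{1,\dots,8\}$. Let $O_k$ be the closed $(d-1)$-dimensional disc in $G_k$, of small radius $\rho$, around the $\sigma_k$-th marked point. Define
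$$V_k=\operatorname{conv}(O_{k-1}\cup O_k),\qquad 1\le k\le N.$$
This is a convex body in $Q_k$ that meets $\partial Q_k$ exactly in the two discs.

Consider the $64$ segments from a marked point of $G_{k-1}$ to a marked point of $G_k$. A marked point of $G_{k-1}$ lies on exactly eight of them. Any other point lies on at most one segment from each starting point, hence on at most eight in total. By compactness, for sufficiently small $\rho=\rho(d)$, no nine of the $64$ possible bodies $V_k$ have a common point. Thus
$$\Pr(x\in V_k)\le1/8\qquad\text{for all }x\text{ and all }k\ge2. \tag{4}$$

**The field in the tube.** For $0\le k<N$, choose a Lipschitz map $O_k\to\mathbb S^{d-1}$ that equals $a$ on the rim. Choose it to have degree $-\omega$ when the rim is collapsed to a point and $O_k$ is oriented as part of $\partial Q_k$. On $O_N$, use the constant $a$. On the remaining parts of $\partial Q_0,\partial V_1,\dots,\partial V_N$, use $b$.

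The resulting map on $\partial Q_0$ has degree $\omega-\omega=0$. For $1\le k<N$, the map on $\partial V_k$ also has degree zero: $O_k$ contributes $-\omega$, while $O_{k-1}$ has the opposite orientation and contributes $\omega$.

Hopf's extension theorem states that a degree-zero map from the boundary of a $d$-dimensional ball to $\mathbb S^{d-1}$ extends to a continuous $\mathbb S^{d-1}$-valued map on the ball (Guillemin and Pollack, 1974). It gives such an extension $F$ on each of $Q_0,V_1,\dots,V_{N-1}$.

These extensions can be made Lipschitz. Take any Lipschitz $\mathbb R^d$-valued extension $g$ of the boundary values. Since $F-g$ vanishes on the boundary, it is uniformly within $1/2$ of a smooth function $\varphi$ compactly supported in the interior. Then $(g+\varphi)/\|g+\varphi\|$ is as required. On $V_N$, take any Lipschitz extension with values in the unit ball.

Up to translation, only a finite list of extension problems occurs, and the list does not depend on $m$. Fix one solution for each. Let $v$ equal these solutions on $Q_0,V_1,\dots,V_N$, and let $v=b$ elsewhere. The pieces agree on their boundaries, so $v$ is $C$-Lipschitz. It has unit length outside $V_N$.

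**Verification.** Fix $k$ and $x\notin Q_k$. If $x$ lies in no $Q_j$ with $j>k$, then $v(x)$ is a unit vector determined by $\sigma_1,\dots,\sigma_{k-1}$. If $x\in Q_j$ with $j>k$, then $v(x)$ depends only on $(\sigma_{j-1},\sigma_j)$ and equals $a$ unless $x\in V_j$. By (4), $\|\bar v_k(x)\|\ge7/8-1/8=3/4$.

Finally, $Q_0$ and the unit neighborhood of $\mathcal Q$ lie within distance $3m\sqrt d$ of the origin. Replacing $v(x)$ by $v(x/h)$ and $Q_k$ by $hQ_k$ completes the proof. ∎

### 4.2 Proof of Lemma 2

Let $\zeta_t=o_t-\mu_t$. Given all the $\sigma_j$, the player's random seed and $o_1,\dots,o_{t-1}$, the vector $\zeta_t$ has mean zero. Also $\|\zeta_t\|\le D$. Define
$$\psi_k(x)=\Big(1-\frac{\operatorname{dist}(x,Q_k)}h\Big)_+,\qquad M_k=\sum_{t=1}^T\psi_k(w_t)\,\zeta_t^{(1)},$$
$$u=v+\frac{e_1}{4\cdot3^d}\sum_{k=1}^N\operatorname{sign}(M_k)\,\psi_k .$$
At most $3^d$ of the $\psi_k$ are nonzero at any point. Hence $\|u-v\|\le1/4$, and $u$ has the stated regularity.

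We have $o_t-\tilde w_t=\epsilon\bar v_k(\tilde w_t)+\zeta_t$ and $\mathbb E\langle\zeta_t,v(w_t)\rangle=0$. Writing $k(t)$ for the epoch of round $t$, we obtain
$$\mathbb E\,\Gamma(u)\ge\epsilon\sum_t\mathbb E\langle\bar v_{k(t)}(\tilde w_t),v(w_t)\rangle-\frac{\epsilon T}4+\frac1{4\cdot3^d}\sum_k\mathbb E|M_k|. \tag{5}$$

**The drift.** Through epoch $k$, the adversary uses only $\sigma_1,\dots,\sigma_{k-1}$. For $t$ in that epoch, the tuple $(\sigma_1,\dots,\sigma_{k-1},w_t,\tilde w_t)$ is therefore independent of $(\sigma_k,\dots,\sigma_N)$. By Lemma 1,
$$\begin{aligned}\mathbb E\langle\bar v_k(\tilde w_t),v(w_t)\rangle&=\mathbb E\langle\bar v_k(\tilde w_t),\bar v_k(w_t)\rangle\\&\ge\tfrac9{16}\Pr(\tilde w_t\notin Q_k)-Cm\,\mathbb E\|w_t-\tilde w_t\|.\end{aligned}$$
The first two terms of (5) thus sum to at least $\epsilon(T/4-A-Cm\Delta)$.

**The noise.** Let $Y_k$ be the part of $M_k$ contributed by epoch $k$. It is the difference of two values of a martingale that ends at $M_k$. Hence $\mathbb E|Y_k|\le2\,\mathbb E|M_k|$.

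For real $y$ and $|x|\le D$,
$$(y+x)^4\le y^4+4y^3x+8D^2y^2+3D^2x^2 .$$
Apply this to the successive increments of $Y_k$, of which there are at most $n$. The terms $4y^3x$ have mean zero, and every partial sum has second moment at most $\mathbb EY_k^2$. This gives $\mathbb EY_k^4\le11nD^2\,\mathbb EY_k^2$. Hölder's inequality $(\mathbb EY_k^2)^3\le(\mathbb E|Y_k|)^2\,\mathbb EY_k^4$ then yields
$$\mathbb E|Y_k|\ge\frac{\mathbb EY_k^2}{D\sqrt{11n}}.$$

If $\tilde w_t\in Q_k$, then $\|\mu_t\|\le1/2$, so $\zeta_t^{(1)}$ has conditional variance at least $1/(2D)$. In that case also $\psi_k(w_t)^2\ge1-2\|w_t-\tilde w_t\|/h$. Therefore
$$\sum_k\mathbb EY_k^2\ge\frac{(A-2\Delta/h)_+}{2D}.$$
Substituting these bounds into (5) proves the lemma. ∎

### 4.3 Proof of Theorem 1

Let $u$ be the field of Lemma 2. The map $\mathrm{id}+\lambda u$ sends $\mathcal D$ into itself for $0\le\lambda\le1/4$, and it is $2$-Lipschitz for $\lambda=1/(4C_1m)$. Hence
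$$\mathbb ER_{\rm all}\ge \frac{\mathbb E\Gamma(u)}{4D},\qquad\mathbb ER_{\rm Lip}\ge \frac{\mathbb E\Gamma(u)}{4C_1Dm}. \tag{6}$$

Call an integer $m\ge1$ *admissible* if $m^d\le T$ and $C_1m\Delta\le T/16$. For such $m$ we have $n\le2T/m^d$. Lemma 2 with $\epsilon=\kappa/\sqrt n$ gives
$$\mathbb E\Gamma(u)\ge\frac{\kappa T}{8\sqrt n}\ge c\sqrt{Tm^d}. \tag{7}$$
Set $c_0=1/(16C_1(1+D))$.

**Part (a).** Take $m=\lfloor c_0T/\max\{S,S_*\}\rfloor$. If $m\ge1$, it is admissible, and (6) and (7) give the claim. If $m=0$, the claimed bound is of order $\sqrt T$. Losses $f_t(w)=\pm w^{(1)}$ with independent fair signs force this even against constant deviations.

**Part (b): the term $S_*$.** Under either hypothesis, $\Delta\le(1+D)S_*$. So every $m\le m_*:=\lfloor c_0T^{1/d}\rfloor$ is admissible. With $m=m_*$, (7) gives $\mathbb E\Gamma(u)\ge cT$. By (6), $\mathbb ER_{\rm Lip}\ge cT/m_*\ge cS_*$.

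**Part (b): the term $T/S^{1/(d-1)}$.** The polygonal path through $\tilde w_1,\dots,\tilde w_T$ has expected length at most $S+D$. A piece of length at most $h$ meets at most $3^d$ cubes, and each cube contributes at most $n$ rounds to $A$. Consequently,
$$A\le3^dn\Big(1+\frac{S+D}h\Big)\le C_2\,TS\,m^{1-d}.$$
Take $m=\lceil(16C_2S)^{1/(d-1)}\rceil$.

If $m\le m_*$, then $A\le T/16$, and Lemma 2 with $\epsilon=1/4$ gives $\mathbb E\Gamma(u)\ge T/32$. Hence $\mathbb ER_{\rm Lip}\ge cT/m$. If $m>m_*$, the preceding bound $cT/m_*$ already exceeds $cT/m$. This proves part (b) for $d\ge3$.

**Part (b): the term $T/\sqrt S$ for $d=2$.** Here we use maps whose fixed point jumps a constant distance after each small perturbation.

Let $q=\lceil2\sqrt{S+D}\rceil$, $K=2q^2$ and $\delta=1/(6q)$. If $K>T$, then $T/\sqrt S\le C\sqrt T=CS_*$ and we are done. Otherwise, split the rounds into $K$ epochs of length at least $T/(2K)$.

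Let $\xi_0=0,\xi_1,\dots,\xi_K$ be a symmetric random walk with steps $\pm\delta$, stopped on reaching $\pm1/2$. It is stopped with probability at most $4\,\mathbb E\xi_K^2\le4K\delta^2<1/4$. Let $\operatorname{clip}$ denote projection onto $[-\frac12,\frac12]$, and define
$$\phi_k(x)=\Big((1-\delta)\operatorname{clip}(x^{(1)})+\frac\delta2\cos\frac{\pi x^{(2)}}\delta,\ \ \xi_k\Big),\qquad u_k=\phi_k-\mathrm{id}.$$
Each $\phi_k$ takes values in $[-\frac12,\frac12]^2\subset\mathcal D$ and has Lipschitz constant at most $\sqrt{1+\pi^2/4}<2$.

In epoch $k$, the adversary plays (3) with
$$\mu_t=\tilde w_t+\frac{u_k(\tilde w_t)}{4\|u_k(\tilde w_t)\|},$$
where $0/0=0$. This point is either on the segment from $\tilde w_t$ to $\phi_k(\tilde w_t)$, or within $1/4$ of $\phi_k(\tilde w_t)$. In both cases it lies in $\mathcal D$.

The fields $u_k$ are $3$-Lipschitz and form a martingale, and play through epoch $k$ uses only $\xi_1,\dots,\xi_k$. As in the drift estimate above,
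$$\mathbb E\Gamma(u_K)\ge\frac14\sum_t\mathbb E\|u_{k(t)}(\tilde w_t)\|-\Delta. \tag{8}$$

Checking the three ranges of $\operatorname{clip}$ shows that
$$|u_k^{(1)}(x)|\ge\delta\,\big|x^{(1)}-\tfrac12\cos(\pi x^{(2)}/\delta)\big|.$$
Suppose that the walk is never stopped, so $\xi_k/\delta$ has the parity of $k$. If $\|u_k(x)\|\le\delta/10$, then $|x^{(2)}-\xi_k|\le\delta/10$, and hence
$$(-1)^kx^{(1)}\ge\tfrac12\cos(\pi/10)-\tfrac1{10}>\tfrac14 .$$

Call epoch $k$ *good* if $\|u_k(\tilde w_t)\|\le\delta/10$ in at least one of its rounds. When the walk is never stopped, each pair of good epochs $(2i-1,2i)$ uses length at least $1/2$ of the path $(\tilde w_t)$. There are $q^2$ disjoint pairs. The expected number of epochs that are not good is thus at least
$$\tfrac34q^2-2(S+D)\ge q^2/4 .$$
By (8), $\mathbb E\Gamma(u_K)\ge c\delta T-\Delta\ge cT/\sqrt S-\Delta$.

Either $\Delta=0$, or $S\le\sqrt T$ and $\Delta\le\sqrt T+D$. In both cases $\Delta$ is negligible compared with $T/\sqrt S$. The deviation $\phi_K$ gives the claim. ∎

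### 4.4 Proof of Lemma 3

We first prove a combinatorial statement.

**Claim.** *Let $(V,\varrho)$ be a finite pseudometric space. Suppose that subsets $Z_0,Z_1,\dots$ of odd cardinality are revealed one at a time. One can choose $z_s\in Z_s$ online so that, for every $K$,*
$$\sum_{s=1}^K\varrho(z_s,z_{s-1})\le2\sum_{s=1}^K\operatorname{diam}(Z_s\triangle Z_{s-1}),$$
*where $\operatorname{diam}\emptyset=0$.*

For $Y\subseteq V$ of even cardinality, a *$Y$-join* is a set of edges on $V$ whose odd-degree vertices are exactly those of $Y$. Let $M(Y)$ be the least total length of a $Y$-join. Every $Y$-join contains edge-disjoint paths that pair up $Y$. By the triangle inequality, the minimum is therefore attained by a perfect matching of $Y$.

For odd $Z$, define $\Psi_Z(z)=M(Z\triangle\{z\})$. This function has two properties.

*Descent.* For every $z$ there is $q\in Z$ with
$$\Psi_Z(q)+\varrho(z,q)\le\Psi_Z(z). \tag{9}$$
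If $z\in Z$, take $q=z$. Otherwise, take the partner of $z$ in an optimal matching of $Z\cup\{z\}$.

*Exchange.* For odd $Z,Z'$ with $U=Z\triangle Z'$, and for all $z,z'$,
$$\Psi_{Z'}(z)+\Psi_Z(z')\le\Psi_Z(z)+\Psi_{Z'}(z')+2\operatorname{diam}U. \tag{10}$$

To prove this, take optimal joins $\mathcal E$ for $Z\triangle\{z\}$ and $\mathcal E'$ for $Z'\triangle\{z'\}$. The odd-degree vertices of $\mathcal E\triangle\mathcal E'$ form the set $U\triangle\{z\}\triangle\{z'\}$. For any $\mathcal P\subseteq\mathcal E\triangle\mathcal E'$, the sets $\mathcal E\triangle\mathcal P$ and $\mathcal E'\triangle\mathcal P$ have the same combined length as $\mathcal E$ and $\mathcal E'$.

If $z$ and $z'$ are connected in $\mathcal E\triangle\mathcal E'$, let $\mathcal P$ be a path between them. The two new edge sets are joins for $Z\triangle\{z'\}$ and $Z'\triangle\{z\}$, which proves (10).

Otherwise, use the fact that every component has an even number of odd-degree vertices. The component of $z$ contains some $p\in U$, possibly $p=z$. Likewise, the component of $z'$ contains some $p'\in U$. Let $\mathcal P$ be the union of a path from $z$ to $p$ and a path from $z'$ to $p'$. Toggling the edge $pp'$ in each of the two new sets gives the required joins. The extra cost is at most $2\varrho(p,p')$, which proves (10).

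Now let $z_0\in Z_0$ minimize $\Psi_{Z_0}$ over $V$; such a point exists by (9). Obtain $z_s$ from $z_{s-1}$ by applying (9) to $Z_s$. Put
$$\Theta_s=\Psi_{Z_s}(z_s)-\min\Psi_{Z_s}\ge0 .$$
Apply (10) with $Z=Z_{s-1}$, $Z'=Z_s$, $z=z_{s-1}$, and $z'$ a minimizer of $\Psi_{Z_s}$. Together with (9), this gives
$$\Theta_s+\varrho(z_s,z_{s-1})\le\Theta_{s-1}+2\operatorname{diam}(Z_s\triangle Z_{s-1}).$$
Summing and using $\Theta_0=0$ proves the claim.

**From odd sets to fixed points.** Fix a simplex $\Sigma\supseteq\mathcal D$ with barycentric coordinates $\lambda_0,\dots,\lambda_d$, and a triangulation of $\Sigma$ of mesh $\eta$. Given $H_s$, label each vertex $x$ by the least $i$ such that
$$\lambda_i(x)>0\quad\text{and}\quad\lambda_i(H_s(x))\le\lambda_i(x).$$
Such an index exists because both coordinate vectors are nonnegative and sum to one.

Sperner's lemma states that if every vertex $x$ receives a label $i$ with $\lambda_i(x)>0$, then the number of cells carrying all $d+1$ labels is odd. Let $Z_s$ be the set of these cells.

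Let $x$ be the center of a cell in $Z_s$. For every $i$ we have $\lambda_i(H_s(x))-\lambda_i(x)\le O(\eta)$, with a constant depending only on $L$ and $\Sigma$. These differences sum to zero, so $\|H_s(x)-x\|=O(\eta)$. Since $H_s(x)\in\mathcal D$, it follows that $\|\Pi x-x\|=O(\eta)$ and $\|H_s(\Pi x)-\Pi x\|=O(\eta)$. Choose $\eta\le\tau/2$ small enough that the last quantity is at most $\tau$.

Represent each cell by its projected center, and let $\varrho$ be the distance between representatives. A cell in $Z_s\triangle Z_{s-1}$ has a vertex in $U_s$. Hence
$$\operatorname{diam}(Z_s\triangle Z_{s-1})\le\operatorname{diam}U_s+2\eta,$$
and the claim finishes the proof. ∎

### 4.5 Proof of Theorem 2

Changing one coefficient on a grid of spacing $r\ge\tau$ changes $\Pi\circ F_t$ only on a set of diameter $2\sqrt d\,r$. It therefore contributes at most $6\sqrt d\,r$ to the bound of Lemma 3. The coefficients are bounded, so the maps have a common known Lipschitz constant.

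**Part (a).** There is one update per round, and $\|w_t-z_t\|\le\sqrt d\,r$. The switching cost is thus at most $8\sqrt d\,rT\le S$.

Let $\theta^t_x$ be the value of $\theta_x$ in round $t$. For any map $\phi$, convexity gives
$$\begin{aligned}f_t(w_t)-f_t(\phi(w_t))\le{}&\big(f_t(w_t)-f_t(z_t)\big)+\langle g_t,z_t-\theta^t_{x_t}\rangle\\&+\langle g_t,\theta^t_{x_t}-\phi(\Pi x_t)\rangle .\end{aligned}$$
We bound the three terms in turn. The first two do not involve $\phi$.

The first term is at most $\sqrt d\,r\le S/T$. On the cube $[-1,1]^d$ we have $X_r\subset\mathcal D$, so $w_t$ has conditional mean $z_t$. For linear losses the first term then has mean zero.

The loss $f_t$ is chosen without seeing $x_t$. The second term therefore has conditional mean $\langle g_t,z_t-F_t(z_t)\rangle$. This is at most $\tau$, because $F_t(z_t)\in\mathcal D$.

Suppose that node $x$ is drawn $n_x$ times. Simultaneously for all $\phi$, the OGD guarantee bounds the sum of the third terms by
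$$\frac32D\sum_x\sqrt{n_x}\le\frac32D\sqrt{T|X_r|}\le C\sqrt T\,(T/S)^{d/2}.$$
Taking the supremum over $\phi$ and then expectations proves (a).

**Part (b).** The weights at level $j$ sum to one in every round, so that level makes at most $T/B_j$ updates. The switching cost is at most
$$\sum_{j=0}^J\frac{6\sqrt d\,r_jT}{B_j}\le\frac S\Lambda\sum_{j=0}^J2^{j(d/3-1)}=S.$$

Extend a $2$-Lipschitz deviation $\phi$ to $\mathbb R^d$ as $\phi\circ\Pi$. Its interpolant $I_j\phi=\sum_{x\in r_j\mathbb Z^d}\phi(x)\pi_{r_j,x}$ is uniformly within $2\sqrt d\,r_j$ of $\phi$. Set
$$\theta^*_{0,x}=\phi(x),\qquad\theta^*_{j,x}=\phi(x)-I_{j-1}\phi(x)\quad(j\ge1).$$
Each $\theta^*_{j,x}$ lies in the ball used by node $(j,x)$. The grids are nested, so $I_jI_{j-1}=I_{j-1}$. Hence $I_J\phi=\sum_{j,x}\theta^*_{j,x}\pi_{r_j,x}$ on $\mathcal D$.

Write $p_t=\Pi F_t(w_t)$. By construction, $\|\tilde g_t\|\le1$, $\langle\tilde g_t,\nu_t\rangle\ge0$, and $\tilde g_t-g_t$ is a nonnegative multiple of $\nu_t$. Also $\langle\nu_t,p_t-y\rangle\ge0$ for every $y\in\mathcal D$. Therefore
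$$\langle g_t,p_t-y\rangle\le\langle\tilde g_t,p_t-y\rangle\le\langle\tilde g_t,F_t(w_t)-y\rangle .$$
Taking $y=\phi(w_t)$ and using $\|w_t-p_t\|\le\tau$, we get
$$f_t(w_t)-f_t(\phi(w_t))\le\tau+2\sqrt d\,r_J+\sum_{j,x}\pi_{r_j,x}(w_t)\langle\tilde g_t,\theta^t_{j,x}-\theta^*_{j,x}\rangle. \tag{11}$$

Fix a node at level $j$ with total weight $W$. Each of its buffered vectors has norm at most $2B_j$. If $W\ge B_j$, the node has at most $2W/B_j$ batches, counting an unfinished last one. The OGD guarantee bounds its total contribution to (11) by $Cr_j\sqrt{WB_j}$. If $W<B_j$, its contribution is at most $Cr_jW$, so the same bound holds.

The total weights at each level sum to $T$, and level $j$ has at most $C2^{jd}$ nodes. The Cauchy–Schwarz inequality and the choice of $B_j$ give
$$\begin{aligned}R_{\rm Lip}&\le C\Big(T2^{-J}+\sum_{j=0}^J2^{j(d/2-1)}\sqrt{TB_j}\Big)\\&\le C\Big(\frac T{S^\alpha}+\frac{T\Lambda^{3/2}}{\sqrt S}+\sqrt T\sum_{j=0}^J2^{j(d/2-1)}\Big).\end{aligned}$$

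For $d=2$, we have $\Lambda\le C$, and the last sum is $J+1\le C\log T$. For $d\ge3$, we have $2^J\le T^{1/d}$, so the last term is at most $CS_*$. Moreover, $\Lambda=J+1\le C\log(2S)$ for $d=3$, while for $d\ge4$,
$$\Lambda^{3/2}\le C2^{J(d-3)/2}\le CS^{1/2-\alpha}.$$
Finally, $T/S_*^\alpha=S_*$ when $d\ge3$. So replacing $S$ by $\min\{S,S_*\}$ is covered by the stated bounds. ∎

### 4.6 Proof of Theorem 3

**Lower bounds.** Use the adversaries of Section 4.3, and reveal $o_t$ as the outcome. Their analysis only requires $w_t$ to be determined by the player's seed and $o_1,\dots,o_{t-1}$. For each test field $u$ used there,
$$\mathbb E\sum_t\langle o_t-w_t,u(w_t)\rangle\ge\mathbb E\Gamma(u)-C\Delta. \tag{12}$$

For $\mathrm{Cal}$, let $\bar S=\max\{S,S_*\}$. For large $T$ we have $\bar S\le c_1T^{(d+1)/(d+2)}$, and the integer $m$ in the proof of Theorem 1(a) is positive. By (7), the right side of (12) is at least
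$$c\sqrt T\,(T/\bar S)^{d/2}-C\bar S .$$
For small enough $c_1$, the second term is at most half the first. Since $\frac45u$ is a valid test, the bound follows.

For $\mathrm{Cal}_{\rm Lip}$, the proof of Theorem 1(b) gives $\mathbb E\Gamma(u)\ge cT$ for the field of Lemma 2, and $\mathbb E\Gamma(u_K)\ge cT/\sqrt S$ for the planar field. In each case $\Delta$ is zero or of smaller order. Multiplying the first field by $1/(4C_1m)$ and the second by $1/(D+3)$ gives valid tests and the same bounds.

If $\mathcal D$ is a simplex, let $P_x$ be the distribution on its vertices with mean $x$. Each barycentric coordinate is nonnegative on the unit ball and has gradient of norm at least $1/D$. For $\|x\|\le1/2$, every vertex thus has probability at least $1/(2D)$. Some vertex differs from $x$ by at least $1$ in the first coordinate, so the required variance condition holds.

**Upper bounds.** Run Algorithm 2 or 3 on $\mathcal D'=\mathcal D+\{\|x\|\le1\}$. Let $z_t$ be its tracked point and $w'_t$ its action, so that $z_t=w_t'$ for Algorithm 3. With $\Pi$ still denoting projection onto $\mathcal D$, forecast $w_t=\Pi w'_t$ and feed the algorithm the loss
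$$f_t(w)=\langle\Pi z_t-o_t,w\rangle/D .$$
This loss does not depend on the current random draw, so the proof of Theorem 2 applies. Projection does not increase the switching cost.

Given a test field with $\|u\|\le1$, define $\phi(x)=\Pi x+u(\Pi x)\in\mathcal D'$. This map is $2$-Lipschitz when $u$ is $1$-Lipschitz. Since $\langle w_t-o_t,w'_t-w_t\rangle\ge0$,
$$\begin{aligned}\sum_t\langle o_t-w_t,u(w_t)\rangle&\le\sum_t\langle w_t-o_t,w'_t-\phi(w'_t)\rangle\\&\le D\sum_t\big(f_t(w'_t)-f_t(\phi(w'_t))\big)+(D+2)\sum_t\|w'_t-z_t\|.\end{aligned}$$
The last sum is at most $S$ for Algorithm 2 and is zero for Algorithm 3. In the stated range for $\mathrm{Cal}$, we have $S\le\sqrt T(T/S)^{d/2}$. Theorem 2 and the trivial bound $\mathrm{Cal}\le DT$ complete the proof. ∎

## 5 Conclusion and Future Work

Under a continuous switching constraint, competing with a fixed action needs only a budget that tends to infinity. We showed that swap regret and calibration need a budget of $\omega(T^{1-1/d})$, and we determined the minimax trade-off beyond that threshold. Lipschitz deviations can be handled with any diverging budget, at a rate that depends on the dimension.

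Several questions remain open.

- The random tube needs $d\ge2$, so our lower bounds do not cover binary forecasting.
- Logarithmic gaps remain for Lipschitz deviations when $d=3$, and when $d=2$ and $S>T/\log^2T$.
- For general convex losses and $S\gg T^{(d+1)/(d+2)}$, our bounds on swap regret do not match.
- We have not tracked how the constants depend on $d$.

## References

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- L. Chen, Q. Yu, H. Lawrence and A. Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. *NeurIPS*, 2020.
- X. Chen and S.-H. Teng. Paths beyond local search: A tight bound for randomized fixed-point computation. *FOCS*, 2007.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
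- Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*, 2025.
- M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider and Y. Teng. Full swap regret and discretized calibration. *ALT*, 2025.
- M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
- D. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.
- D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
- G. Gordon, A. Greenwald and C. Marks. No-regret learning in convex games. *ICML*, 2008.
- V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2016.
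- E. Hazan and S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. *NIPS*, 2007.
- M. Hirsch, C. Papadimitriou and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
- L. Hu, J. Schneider and Y. Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.
- K. Ji and Q. Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.
- S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *JCSS*, 2008.
- E. Koutsoupias and C. Papadimitriou. On the $k$-server conjecture. *JACM*, 1995.
- G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 2007.
- G. Wang, Y. Wan, T. Yang and L. Zhang. Online convex optimization with continuous switching constraint. arXiv:2103.11370, 2021.
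- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
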